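# Optimal Eigenvalue Clustering by Banded Preconditioning for Block Tridiagonal Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel iterative solvers for optimal control use banded preconditioners for positive definite block tridiagonal matrices with $N$ blocks of size $n$. Within a one-parameter family of $m$-step preconditioners, Yang, Ohtsuka, Plancher, and Jones found the member with the fewest distinct eigenvalues, about $Nn/2$, and the narrowest spectrum range, $\rho^{2m}$, where $\rho$ is the block Jacobi radius. We optimize over all positive definite preconditioners of the same bandwidth. We first prove that one of them leaves at most $\lceil N/(2m)\rceil$ distinct eigenvalues, for any $n$, in a range of relative length at most $12r^{2m}/\sqrt{1-\rho^2}$, where $r=\rho/(1+\sqrt{1-\rho^2})<\rho$. We then show that this count is the exact minimum for generic matrices and that the rate $r^{2m}$ cannot be improved. We finally analyze an explicit variant with local setup.

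## I. Introduction

Eliminating the primal variables from the optimality conditions of an optimal control problem leaves a symmetric positive definite (s.p.d.) block tridiagonal system. On GPUs, it is solved by parallel factorization [1] or by the preconditioned conjugate gradient (PCG) method [2]. Banded approximate inverses suit PCG because each block row needs only nearby data.

Extending the symmetric stair preconditioner [3], Yang et al. [4] introduced a family of $m$-step preconditioners of block bandwidth $2m-1$. Their main theorem identifies the member with the fewest distinct eigenvalues and the shortest spectral interval. Classical tools go part of the way beyond this family. Chebyshev coefficients [5] shorten the interval but generically leave order $Nn$ eigenvalues. Low-rank tearing [6] and incomplete cyclic reduction [7], [8] lead to order $Nn/m$, which still grows with the block size. Optimality of the condition number over an entire sparsity pattern is classical for block diagonal preconditioners [9], [10].

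This paper treats both criteria over the whole band. Our contributions are: (1) a preconditioner with at most $\lceil N/(2m)\rceil$ distinct eigenvalues, a range of order $r^{2m}$, and a condition number bounded independently of $N$ and $n$ (Theorem III.1); (2) lower bounds that match the count exactly and the range up to a factor depending only on $\rho$ (Theorem III.2); (3) versions with absolute constants (Theorem III.3); and (4) an improvement of both guarantees of [4] for every matrix and every $m\ge3$ (Theorem III.4).

The main step is a multiplicative inverse eigenvalue problem. Classical fixed-point results for such problems require well-separated eigenvalues [11], whereas ours must fit in an interval independent of $N$. We borrow Pöschel's idea [12] of prescribing a limit-periodic sequence in a Cantor set, and combine it with the correspondence between block Jacobi matrices and matrix orthogonal polynomials [13], [14].

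## II. Preliminaries

*Notation:* $\|\cdot\|$ is the spectral norm, $\preceq$ the Loewner order, $\sigma(\cdot)$ the spectrum, $T_k$ the Chebyshev polynomial, and $\nu_2(t)$ the exponent of $2$ in the integer $t$.

### A. Block tridiagonal matrices and banded preconditioners

Let $A$ be s.p.d. and block tridiagonal, with diagonal blocks $D_1,\dots,D_N$ and superdiagonal blocks $O_1,\dots,O_{N-1}$ in $\mathbb R^{n\times n}$. Let $D$ be its block diagonal and $J=I-D^{-1/2}AD^{-1/2}$. The *Jacobi radius* is $\rho_J(A)=\|J\|$. With $\Xi=\operatorname{diag}(I,-I,I,\dots)$ we have $\Xi J\Xi=-J$. Hence $\sigma(J)$ is symmetric about zero and $\rho_J(A)<1$.

Throughout, $\rho\in(0,1)$ is an upper bound on $\rho_J(A)$, and

$$c=\sqrt{1-\rho^2},\qquad r=\frac{\rho}{1+c},\qquad \epsilon_k=\frac1{T_k(1/\rho)}=\frac{2r^k}{1+r^{2k}},\qquad \omega_k^*=\frac{2\epsilon_k}{1+\epsilon_k}=\frac{4r^k}{(1+r^k)^2}.$$

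Replacing $\rho$ by $\epsilon_s$ replaces $r$ by $r^s$.

**Definition II.1.** $\mathcal B_k$ is the set of s.p.d. block matrices $G$ with $G_{ij}=0$ for $|i-j|\ge k$. We write $q(GA)$ for the number of distinct eigenvalues of $GA$, and set

$$\kappa(GA)=\frac{\lambda_{\max}(GA)}{\lambda_{\min}(GA)},\qquad \omega(GA)=1-\frac1{\kappa(GA)}.$$

Thus $\omega$ is the length of the spectral interval once the largest eigenvalue is scaled to one. These notions are invariant under block diagonal changes of variables, so we may assume $D=I$.

### B. Polynomial preconditioners

Every $m$-step preconditioner of [4] lies in $\mathcal B_{2m}$. The best one has the following spectrum.

**Lemma II.1** [4]. Let $D=I$ and $M_m^{-1}=I+J+\dots+J^{2m-1}$. The eigenvalues of $M_m^{-1}A=I-J^{2m}$ lie in $[1-\rho^{2m},1]$. They take at most $\lfloor N/2\rfloor n$ values other than $1$, and generically exactly that many. For odd $N$, $\omega(M_m^{-1}A)=\rho_J(A)^{2m}$.

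**Lemma II.2** [5]. Let $D=I$ and $G=\pi(J)$, where $(1-x)\pi(x)=1-\epsilon_kT_k(x/\rho)$. Then $G\in\mathcal B_k$ and $\sigma(GA)\subset[1-\epsilon_k,1+\epsilon_k]$, so $\omega(GA)\le\omega_k^*$.

### C. Reduction to separators

Fix $s\le N$ and call the multiples of $s$ *separators*. Let $R$ select the other blocks, and put $Q=R^{\mathrm T}(RAR^{\mathrm T})^{-1}R$. Let $P$ be the matrix that equals the identity on the separator rows and satisfies $RAP=0$. Its block column for separator $j$ is supported on $|i-j|<s$.

The Schur complement $S=P^{\mathrm T}AP$ is s.p.d. and block tridiagonal with $\lfloor N/s\rfloor$ blocks. Its inverse is the separator submatrix of $A^{-1}$.

**Lemma II.3.**

1) If $\hat G\in\mathcal B_d$ has the size of $S$ and $\beta>0$, then $G=\beta Q+P\hat GP^{\mathrm T}\in\mathcal B_{(d+1)s-1}$ and $\sigma(GA)\subset\sigma(\hat GS)\cup\{\beta\}$.
2) For every $G\in\mathcal B_s$, $\ \rho_J(S)\le\dfrac{\kappa(GA)-1}{\kappa(GA)+1}=\dfrac{\omega(GA)}{2-\omega(GA)}$.
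3) $\rho_J(S)\le\epsilon_s$.

*Proof.* The columns of $P$ and $R^{\mathrm T}$ form a basis, with $GAP=P\hat GS$ and $GAR^{\mathrm T}=\beta R^{\mathrm T}$. Nonzero blocks of $G$ satisfy $|i-j|\le(d-1)s+2(s-1)$. This gives Point 1).

Point 2) uses the sign-flip argument of [9], [10]. Let $a\le b$ be the extreme eigenvalues of $GA$, so $aA^{-1}\preceq G\preceq bA^{-1}$. The separator submatrix $X$ of $G$ is block diagonal and satisfies $aX^{-1}\preceq S\preceq bX^{-1}$. If $D_S$ is the block diagonal of $S$, then

$$2D_S-S=\Xi S\Xi\preceq bX^{-1}\preceq\kappa S.$$

So $S\succeq\frac{2}{1+\kappa}D_S$, which is Point 2). Point 3) follows from Point 2) and Lemma II.2. ∎

Lemmas II.2 and II.3 do not require equal block sizes.

## III. Banded preconditioners with optimal clustering

In this section, we first use the band to split $A$ into $k$ independent chains. We then scale the chains so that all their eigenvalues come from one short list. We conclude with the main theorem, its optimality, and two variants. We assume $D=I$.

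### A. Decoupling into chains

Block Cholesky factorization, started from the last block, gives

$$A=\Omega^{1/2}(I-H)^{\mathrm T}(I-H)\,\Omega^{1/2},$$

where $\Omega$ is s.p.d. and block diagonal, and $H$ is nonzero only in the blocks $(i+1,i)$. Following van der Vorst [15], we truncate the Neumann series of the bidiagonal factor:

$$F=\Omega^{-1/2}(I+H+\dots+H^{k-1}),\qquad F^{\mathrm T}AF=(I-H^k)^{\mathrm T}(I-H^k).\tag{1}$$

The matrix $H^k$ couples only indices that are congruent modulo $k$. Its size is controlled by a polynomial approximation argument in the style of [16].

**Lemma III.1.** For all $d\ge1$, $\|H^d\|\le\epsilon_d/c\le2r^d/c$.

*Proof.* $\|H^d\|$ is the largest norm of a block $(H^d)_{i+d,i}$. A trailing principal submatrix of $A$ has Jacobi radius at most $\rho$ and is factored by the trailing parts of $\Omega$ and $H$. It therefore suffices to treat $i=1$.

Put $\Sigma=\Omega^{1/2}A^{-1}\Omega^{1/2}=(I-H)^{-1}(I-H)^{-\mathrm T}$. Then $\Sigma_{11}=I$ and $\Sigma_{d+1,1}=(H^d)_{d+1,1}$. Take $G\in\mathcal B_d$ from Lemma II.2. For $u$ supported on block $1$ and $v$ on block $d+1$,

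$$|v^{\mathrm T}A^{-1}u|=|v^{\mathrm T}(A^{-1}-G)u|\le\epsilon_d\,(u^{\mathrm T}A^{-1}u)^{1/2}(v^{\mathrm T}A^{-1}v)^{1/2}.$$

Hence $\|\Sigma_{d+1,1}\|\le\epsilon_d\|\Sigma_{d+1,d+1}\|^{1/2}$.

Since $D=I$, we have $\Omega\preceq I$. Odd powers of $J$ have zero diagonal blocks, so the diagonal blocks of $A^{-1}=\sum_tJ^t$ have norm at most $1/c^2$. Thus $\|\Sigma_{d+1,d+1}\|\le1/c^2$. ∎

### B. Prescribing the spectrum of a chain

Write $j-1=\sum_{l\ge0}b_l2^l$ in binary and define

$$\theta_j=\tfrac34\sum_{l\ge0}b_l4^{-l}\in[0,1).$$

For $i\ne j$, the lowest digit in which $i-1$ and $j-1$ differ has position $\nu_2(i-j)$. Higher digits cancel at most one third of its contribution, so

$$|\theta_i-\theta_j|\ge\tfrac12\,4^{-\nu_2(i-j)}.\tag{2}$$

For $\ell\in(0,1)$, the target eigenvalues are $\lambda_j=1-\ell\theta_j\in(1-\ell,1]$. Since $|1-\lambda_j/\lambda_i|\ge|\lambda_i-\lambda_j|$ and $\nu_2(d!)\le d-1$, for either sign and all admissible indices,

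$$\prod_{t=1}^{d}\Big|1-\frac{\lambda_j}{\lambda_{j\pm t}}\Big|\ \ge\ \pi_d:=4(\ell/8)^d.\tag{3}$$

Let $\mathcal P_i$ be the space of $\mathbb R^n$-valued polynomials of degree less than $i$. Given s.p.d. weights $W_1,\dots,W_p$, equip $\mathcal P_p$ with the inner product $\langle f,g\rangle=\sum_{j}f(\lambda_j)^{\mathrm T}W_j\,g(\lambda_j)$. The Christoffel matrices $C_1,\dots,C_p$ at zero are defined by

$$v^{\mathrm T}C_iv=\min\{\langle f,f\rangle: f\in\mathcal P_i,\ f(0)=v\}.$$

They are s.p.d. and continuous in the weights. The next lemma shows that they can be prescribed while the nodes stay fixed.

**Lemma III.2.** Let $\Gamma_1,\dots,\Gamma_p$ be s.p.d. with $\Gamma_{i+d}\preceq\tau_d^2\,\Gamma_i$, where

$$\sum_{d=1}^{p-1}\tau_d^2\,(8/\ell)^{2d}<4.\tag{4}$$

Then there are s.p.d. weights with $C_i=\Gamma_i$ for all $i$.

*Proof.* Parametrize the weights as $W_j=V_j\prod_{l<j}(1-\lambda_j/\lambda_l)^{-2}$. The test polynomial $f(x)=v\prod_{l<i}(1-x/\lambda_l)$ and (3) give

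$$C_i\preceq V_i+\sum_{j>i}V_j\prod_{i\le l<j}\Big(1-\frac{\lambda_j}{\lambda_l}\Big)^{-2}\preceq V_i+\sum_{j>i}\pi_{j-i}^{-2}V_j.\tag{5}$$

For $f\in\mathcal P_i$, Lagrange interpolation gives

$$f(0)=\sum_{j\le i}f(\lambda_j)\prod_{l\le i,\ l\ne j}\Big(1-\frac{\lambda_j}{\lambda_l}\Big)^{-1}.$$

Also, $u^{\mathrm T}C_i^{-1}u$ is the maximum of $(u^{\mathrm T}f(0))^2/\langle f,f\rangle$ over nonzero $f\in\mathcal P_i$. Cauchy–Schwarz and (3) therefore give

$$C_i^{-1}\preceq V_i^{-1}+\sum_{j<i}V_j^{-1}\prod_{j<l\le i}\Big(1-\frac{\lambda_j}{\lambda_l}\Big)^{-2}\preceq V_i^{-1}+\sum_{j<i}\pi_{i-j}^{-2}V_j^{-1}.\tag{6}$$

Put $\hat V_i=\Gamma_i^{-1/2}V_i\Gamma_i^{-1/2}$ and $\hat C_i=\Gamma_i^{-1/2}C_i\Gamma_i^{-1/2}$. Consider the compact convex set where $\frac12I\preceq\hat V_i\preceq2I$ for all $i$. On it, $V_{i+d}\preceq2\tau_d^2\Gamma_i$ and $V_{i-d}^{-1}\preceq2\tau_d^2\Gamma_i^{-1}$. Condition (4) says $\sum_d\tau_d^2\pi_d^{-2}<\frac14$, so (5) and (6) yield

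$$\hat C_i\preceq\hat V_i+\tfrac12I,\qquad \hat C_i^{-1}\preceq\hat V_i^{-1}+\tfrac12I.\tag{7}$$

Let $\Pi$ clip the eigenvalues of a symmetric matrix to $[\frac12,2]$. By Brouwer's theorem, some point of the set satisfies

$$\hat V_i=\Pi(Y_i),\qquad Y_i:=\hat V_i+I-\hat C_i,\qquad i=1,\dots,p.$$

Let $Y_iv=yv$ with $\|v\|=1$.

- If $y<\frac12$, then $\hat V_iv=\frac12v$, so $v$ is an eigenvector of $\hat C_i$ with eigenvalue $\frac32-y>1$. This contradicts the first inequality of (7).
- If $y>2$, then $\hat V_iv=2v$, so $v$ is an eigenvector of the s.p.d. matrix $\hat C_i$ with eigenvalue $3-y<1$. This contradicts the second.

No eigenvalue is clipped. Hence $\hat V_i=Y_i$, that is, $\hat C_i=I$. ∎

We now turn these weights into a block diagonal scaling.

**Lemma III.3.** Let $K$ have $p\times p$ blocks, all zero except $K_i:=K_{i+1,i}$, and let $\tau_d=\|K^d\|$ satisfy (4). Then there is a block diagonal s.p.d. $X$ such that $X(I-K)^{\mathrm T}(I-K)$ has the eigenvalues $\lambda_1,\dots,\lambda_p$, each with multiplicity $n$.

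*Proof.* Assume first that every $K_i$ is invertible. Define

$$h_1=I,\qquad h_{i+1}=K_i^{-\mathrm T}h_i,\qquad \Gamma_i^{-1}=\sum_{j\le i}h_j^{\mathrm T}h_j.$$

From $h_j=((K^d)_{j+d,j})^{\mathrm T}h_{j+d}$ we get $h_j^{\mathrm T}h_j\preceq\tau_d^2h_{j+d}^{\mathrm T}h_{j+d}$. Summing over $j\le i$ and inverting gives $\Gamma_{i+d}\preceq\tau_d^2\Gamma_i$. Choose weights by Lemma III.2.

Let the $n$ columns of the matrix polynomial $\Phi_i$ be an orthonormal basis of $\mathcal P_i\ominus\mathcal P_{i-1}$. The definition of $C_i$ gives $C_i^{-1}=\sum_{j\le i}\Phi_j(0)\Phi_j(0)^{\mathrm T}$. Hence $\Phi_i(0)\Phi_i(0)^{\mathrm T}=h_i^{\mathrm T}h_i$. After an orthogonal change of each basis, $\Phi_i(0)=h_i^{\mathrm T}$.

Consider the operator on $\mathcal P_p$ that multiplies the value at each node $\lambda_j$ by $\lambda_j$. It is self-adjoint and has the required spectrum. On $\mathcal P_{p-1}$ it is multiplication by $x$. Its matrix $B$ in the basis $(\Phi_i)$ is therefore s.p.d. and block tridiagonal, and $x\Phi_i(x)=\sum_j\Phi_j(x)B_{ji}$ for $i<p$. Setting $x=0$ gives

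$$\sum_jB_{ij}h_j=0\qquad(i<p).\tag{8}$$

Define $X=(I-K)^{-1}B(I-K)^{-\mathrm T}$, and let $h^{(j)}$ be the block column $(h_1,\dots,h_j,0,\dots,0)$. The $j$th block column of $(I-K)^{-\mathrm T}$ is $h^{(j)}h_j^{-1}$. By (8) and tridiagonality, the first $j-1$ blocks of $Bh^{(j)}$ vanish. Thus $(h^{(i)})^{\mathrm T}Bh^{(j)}=0$ for $i<j$, and $X$ is block diagonal. Finally, $X(I-K)^{\mathrm T}(I-K)=(I-K)^{-1}B(I-K)$ is similar to $B$.

In general, approximate the $K_i$ by invertible blocks. The strict inequality (4) persists. The resulting matrices $B$ are symmetric with a fixed spectrum, so a subsequence converges, and its limit gives $X$. ∎

Condition (4) needs weak coupling. For arbitrary coupling, we spread the target eigenvalues over several scales.

**Lemma III.4.** Let $A$ be s.p.d. and block tridiagonal with $p$ diagonal blocks of arbitrary sizes, and let $\rho_J(A)\le\rho$. Then some block diagonal s.p.d. $G$ has $q(GA)\le p$ and $\kappa(GA)\le\exp\big(C\log^2\frac2{1-\rho}\big)$, where $C$ is an absolute constant.

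*Proof.* See the Appendix. ∎

### C. Main theorem and optimality

The choice $k=2m$ gives the bandwidth of [4].

**Theorem III.1.** For all $N,n,k\ge1$ and every s.p.d. block tridiagonal $A$ with $\rho_J(A)\le\rho$, there is a single $G\in\mathcal B_k$ such that:

1) $q(GA)\le\lceil N/k\rceil$.
2) $\omega(GA)\le12\,r^k/\sqrt{1-\rho^2}$.
3) $\kappa(GA)\le\exp\big(C\log^2\frac{2}{1-\rho}\big)$, where $C$ is an absolute constant.

*Proof.* Suppose first that $12r^k<c$, and set $\ell=8\sqrt2\,r^k/c<0.95$. Sorting the indices modulo $k$ splits (1) into chains $(I-K)^{\mathrm T}(I-K)$ of length at most $p=\lceil N/k\rceil$. By Lemma III.1, each chain has $\|K^d\|\le2r^{kd}/c$. Hence

$$\sum_{d=1}^{p-1}\|K^d\|^2(8/\ell)^{2d}\le\frac4{c^2}\sum_{d=1}^{p-1}\Big(\frac{c^2}2\Big)^d<4.$$

Apply Lemma III.3 to every chain with this same $\ell$, collect the scalings in a block diagonal $X$, and set

$$G=FXF^{\mathrm T}.$$

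The matrix $F$ is invertible and lower triangular with block bandwidth at most $k-1$, so $G\in\mathcal B_k$. Since $GA$ is similar to $XF^{\mathrm T}AF$,

$$\sigma(GA)\subset\{\lambda_1,\dots,\lambda_p\}\subset(1-\ell,1].$$

This proves Points 1) and 2). It also gives $\kappa(GA)\le20$, and hence Point 3).

If $12r^k\ge c$, Point 2) holds for any s.p.d. $G$. Merge the blocks into $\lceil N/k\rceil$ consecutive groups of at most $k$. For this coarser partition $A$ is block tridiagonal, and the block diagonal preconditioner $D^{-1}$ has $\kappa\le\frac{1+\rho}{1-\rho}$. By Point 2) of Lemma II.3 with $s=1$, the coarse Jacobi radius is at most $\rho$. Lemma III.4 now gives Points 1) and 3). ∎

The following lower bounds hold for every banded preconditioner, however it is constructed.

**Theorem III.2.** Let $G\in\mathcal B_k$.

1) If all $O_i$ are invertible, then $q(GA)\ge\lceil N/k\rceil$.
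2) Let $D_i=I$ and $O_i=-\frac\rho2I$, so that $\rho_J(A)<\rho$. If $t=\lfloor(N+1)/k\rfloor\ge2$, then $\omega(GA)\ge\omega_k^*\cos(\pi/t)$.

*Proof.* Point 1) adapts the diameter bound of spectral graph theory. Since $GA$ is diagonalizable with $q$ distinct nonzero eigenvalues, $A^{-1}=\pi(GA)\,G$ for a polynomial $\pi$ of degree less than $q$. So $A^{-1}$ has block bandwidth at most $(q-1)k+k-1$.

On the other hand, if $Ax$ is supported on block $1$ and $x_N=0$, then rows $N,\dots,2$ force $x=0$. Thus $(A^{-1})_{N1}\ne0$, and $qk\ge N$.

For Point 2), take $s=k$ in Lemma II.3. Each of the first $t-1$ separators has $k-1$ eliminated blocks on both sides. The corresponding section of $S$ is therefore Toeplitz, with the stencil $(-b,a,-b)\otimes I$ produced by the same elimination in the bi-infinite matrix.

That matrix annihilates the sequence $(r^i)_{i\in\mathbb Z}$, so $a=b(r^k+r^{-k})$. The section has Jacobi radius $\gamma=\epsilon_k\cos(\pi/t)$, whence $\rho_J(S)\ge\gamma$. Point 2) of Lemma II.3 gives $\omega(GA)\ge2\gamma/(1+\gamma)\ge\omega_k^*\cos(\pi/t)$. ∎

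**Remark III.1.** For generic $A$, the minimum of $q(GA)$ over $\mathcal B_k$ is exactly $\lceil N/k\rceil$. By Lemma II.2, the shortest range that can be guaranteed for all $N$ is exactly $\omega_k^*$. Theorem III.1 attains the first optimum and, with the same $G$, comes within a factor $4/c$ of the second, because $\min(1,12r^k/c)\le4\omega_k^*/c$. By contrast, $\rho^{2m}/\omega^*_{2m}\ge(1+c)^{2m}/4$ grows exponentially in $m$. At $m=1$ we have $\omega_2^*=\rho^2$, so the range of the symmetric stair preconditioner is worst-case optimal over all of $\mathcal B_2$.

### D. Variants from separator reduction

In this subsection, we combine the preceding results with Lemma II.3. Whenever the spacing $s$ exceeds $N$, the choice $G=A^{-1}$ lies in the stated band and satisfies the claims.

The factor $1/c$ can be removed at a constant-factor cost in the count or the bandwidth. Point 2) below compares against every banded preconditioner for the given matrix.

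**Theorem III.3.**

1) Some $G\in\mathcal B_k$ has $q(GA)\le\lceil3N/(2k)\rceil$ and $\omega(GA)\le80r^k$.
2) For every $G_0\in\mathcal B_k$, some $G\in\mathcal B_{2k-1}$ has $q(GA)\le\lceil N/k\rceil$ and $\omega(GA)\le4\,\omega(G_0A)$.

*Proof.* In both cases we apply Theorem III.1 to $S$, and lift the resulting $\hat G$ by Lemma II.3 with $\beta\in\sigma(\hat GS)$.

For Point 1), we may assume $80r^k<1$, since otherwise Theorem III.1 suffices. Let $s$ be minimal with $r^s\le\frac12$. Then $r^{s-1}>\frac12$, so $k>6(s-1)$. Put $d=\lfloor(k+1)/s\rfloor-1$. It satisfies

$$(d+1)s-1\le k,\qquad ds\ge k-2(s-1)>2k/3.$$

Since $\rho_J(S)\le\epsilon_s\le\frac45$, some $\hat G\in\mathcal B_d$ has $q(\hat GS)\le\lceil N/(ds)\rceil$ and $\omega(\hat GS)\le20r^{ds}\le80r^k$.

For Point 2), let $\omega_0=\omega(G_0A)$. If $\omega_0=0$, take $G_0$. If $\omega_0\ge\frac14$, Theorem III.1 suffices. Otherwise let $u=\sqrt{1-\omega_0}>\sqrt3/2$ and $s=k$. Lemma II.3 gives $\rho_J(S)\le\rho':=(1-u^2)/(1+u^2)$. The associated parameters are $c'=2u/(1+u^2)\ge u$ and $r'=\omega_0/(1+u)^2$. So some $\hat G\in\mathcal B_1$ has $q(\hat GS)\le\lfloor N/k\rfloor$ and

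$$\omega(\hat GS)\le\frac{12\,\omega_0}{u(1+u)^2}\le4\omega_0.\qquad∎$$

An explicit preconditioner is obtained by joining incomplete cyclic reduction [7], [8] with the symmetric stair preconditioner [3]:

$$G_s=Q+P\,(2D_S^{-1}-D_S^{-1}SD_S^{-1})\,P^{\mathrm T}.\tag{9}$$

**Theorem III.4.**

1) $G_s\in\mathcal B_{3s-1}$, $\ q(G_sA)\le\lfloor N/(2s)\rfloor n+1$, and $\omega(G_sA)\le\epsilon_s^2=\omega_{2s}^*$.
2) For every $A$ and $m\ge3$, some $G\in\mathcal B_{2m}$ has both $q(GA)\le\lfloor N/4\rfloor n+1$ and $\omega(GA)<\rho^{2m}$. If $\rho>\frac34$, one may take $G_s$ with $s=\lfloor(2m+1)/3\rfloor$.

*Proof.* Point 1) follows from Lemma II.1, applied to $S$ with $m=1$, and Lemma II.3.

For Point 2) with $\rho\le\frac34$, we have $c>0.66$ and $c(1+c)^6>12$. So $12r^{2m}/c<\rho^{2m}$, and Theorem III.1 applies.

Otherwise $x=1/\rho\in(1,\frac43)$, and

$$T_2(x)-x^3=(x-1)(1+x-x^2)>0,\qquad T_3(x)-x^5=x(x^2-1)(3-x^2)>0.$$

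If $m=3$, then $s=2$. If $m\ge4$, then $s\ge3$ and $m\le(3s+1)/2\le5s/3$. By convexity of $\log\cosh$, $T_s(x)^{1/s}$ increases with $s$. In both cases $T_s(x)>x^m$, that is, $\epsilon_s^2<\rho^{2m}$. Since $3s-1\le2m$, Point 1) completes the proof. ∎

## IV. Time complexity analysis

### A. Preconditioner computation

The preconditioner (9) needs no estimate of $\rho$. Its setup takes $\mathcal O(s^2n^3)$ operations per segment. All segments run in parallel and use only neighboring data.

Theorem III.1 determines what the band can achieve, but it does not provide a fast setup. Its first case uses a Cholesky factorization of $A$ and Brouwer's theorem, and its second uses a global Newton iteration.

### B. PCG iterations

Applying any $G\in\mathcal B_{2m}$ takes at most $4m-1$ block matrix-vector products per block row, in one parallel round. The optimal scheme of [4] takes $3m$ products in $m$ rounds. In exact arithmetic, Theorem III.1 lowers the PCG termination bound from about $Nn/2$ iterations to $\lceil N/(2m)\rceil$.

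The eigenvalues in Theorem III.1 depend only on $\rho$, $k$, and $N$. Richardson iteration with their reciprocals as step sizes therefore terminates in the same number of steps, without inner products.

## V. Numerical comparison

Table I evaluates the proven bounds at dimensions close to those used in [4]. The entries come from the formulas, not from solver runs.

**Table I.** Bounds $(q,\omega)$ in $\mathcal B_{2m}$ for $N=31$, $n=20$, $\rho=0.6$, with $\omega$ rounded to two digits.

| $m$ | Optimum of [4] | Explicit (9) | Theorem III.1 | Separate optima $(\lceil N/2m\rceil,\ \omega^*_{2m})$ |
|---|---|---|---|---|
| 2 | 301, 0.13 | 301, 0.36 | 8, 0.19 | 8, 0.048 |
| 3 | 301, 0.047 | 141, 0.048 | 6, 0.021 | 6, 0.0055 |
| 4 | 301, 0.017 | 101, 0.0055 | 4, 0.0023 | 4, 0.00061 |
| 6 | 301, 0.0022 | 61, 0.00061 | 3, 0.000028 | 3, 0.0000075 |

## VI. Conclusion

Over all s.p.d. preconditioners with the bandwidth of [4], the least number of distinct eigenvalues is generically $\lceil N/(2m)\rceil$, independently of the block size. This minimum is attained together with the optimal decay rate of the spectrum range, and with a condition number bounded in terms of $\rho$ alone.

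Two questions remain open: whether the factor $1/\sqrt{1-\rho^2}$ can be removed while keeping both the exact count and the bandwidth, and whether a count independent of $n$ can be reached with a local setup.

## Appendix

### A. Proof of Lemma III.4

We build an approximate eigenbasis from the hierarchical basis of cyclic reduction. We then correct it by a block, multiplicative version of the Newton scheme in [12].

**1) Target eigenvalues.** Assume $D=I$ and put $\alpha=1-\rho$. Let $s=2^L$ be the least power of two with $s\ge\max(\alpha^{-2},2^{12})$. Set

$$\eta=10^{-8}\sqrt\alpha\,s^{-5},\qquad \nu(j)=\min(\nu_2(j),L),\qquad \lambda_j=\eta^{2\nu(j)}(1-\theta_j/2),\qquad \Lambda=\operatorname{diag}(\lambda_jI).$$

If $\nu(i)<\nu(j)$, then $\lambda_j/\lambda_i\le2\eta^2$. Together with (2), this gives

$$\frac{\max(\lambda_i,\lambda_j)}{|\lambda_i-\lambda_j|}\le4(i-j)^2\qquad(i\ne j).\tag{10}$$

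For a block matrix $W$ and $\mu\ge0$, write

$$\tilde W=\Lambda^{-1/2}W\Lambda^{1/2},\qquad |W|_\mu=\sum_{t\in\mathbb Z}e^{\mu|t|}\max_i\|W_{i,i+t}\|.$$

This norm is submultiplicative, invariant under transposition, and at least $\|W\|$.

**2) Initial basis.** For each $j$, take the block column $z_j$ of $P$ that belongs to separator $j$ at spacing $2^{\nu(j)}$. Put $\Delta_j=(z_j^{\mathrm T}Az_j)^{-1/2}$ and $y_j=z_j\Delta_j$. Diagonal blocks of Schur complements are at most $I$, so $\Delta_j\succeq I$. Since $A\succeq\alpha I$, also $\|y_j\|\le\alpha^{-1/2}$.

Let $Y=(y_1,\dots,y_p)$, $\Delta=\operatorname{diag}(\Delta_j)$, and $X=I$. We keep $\Delta$ fixed, update $Y$ and $X$, and track

$$Z=\Delta^{-1}\tilde Y,\qquad E=Y^{\mathrm T}AY-I,\qquad U=Z^{\mathrm T}XZ-I.$$

Apart from $j$ itself, the support of $y_j$ contains only indices $i$ with $\nu(i)<\nu(j)$ and $|i-j|<s$. For $\mu_0=1/s$, this yields

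$$|Z-I|_{\mu_0}\le2s\cdot e\cdot\sqrt2\,\eta\,\alpha^{-1/2}\le8\cdot10^{-8}s^{-4},\qquad |U|_{\mu_0}\le3|Z-I|_{\mu_0}.$$

The column $Ay_j$ is supported on $\{j,\,j\pm2^{\nu(j)}\}$. If $i\ne j$ and $\nu(i)\le\nu(j)$, the support of $y_i$ meets this set only when $\nu(i)=\nu(j)=L$ and $|i-j|=s$. So the nonzero blocks of $E$ are off-diagonal blocks of the normalized Schur complement at spacing $s$. By Lemma II.3,

$$|E|_{\mu_0}\le2e\,\epsilon_s\le12e^{-\alpha s}\le12e^{-\sqrt s}.$$

As $s\ge2^{12}$, we obtain $|E|_{\mu_0}+|U|_{\mu_0}\le\beta_0:=10^{-6}s^{-4}$.

**3) Newton step.** Suppose $|Z-I|_\mu\le\frac15$ and $|E|_\mu+|U|_\mu\le\beta$. On symmetric block diagonal matrices, the map sending $\delta$ to the block diagonal of $Z^{\mathrm T}\delta Z$ differs from the identity by at most $\frac25+\frac1{25}<\frac12$. So there is such a $\delta$, with $\|\delta\|\le2\beta$, for which $U'=U+Z^{\mathrm T}\delta Z$ has the same diagonal blocks as $E$. Moreover, $|E|_\mu+|U'|_\mu\le4\beta$.

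With $t_{ij}=\sqrt{\lambda_j/\lambda_i}$, define

$$W_{ii}=-\tfrac12E_{ii},\qquad W_{ij}=\frac{E_{ij}-t_{ij}U'_{ij}}{t_{ij}^2-1}\quad(i\ne j).$$

Substitution shows $W+W^{\mathrm T}=-E$ and $\tilde W+\tilde W^{\mathrm T}=-U'$. By (10), for $i\ne j$ both $\|W_{ij}\|$ and $\|\tilde W_{ij}\|$ are at most $4(i-j)^2(\|E_{ij}\|+\|U'_{ij}\|)$. Since $x^2e^{-ax}\le a^{-2}$ for $x\ge0$, for $0<a\le\mu\le1$ we get

$$|W|_{\mu-a},\ |\tilde W|_{\mu-a}\le w:=16\beta/a^2.$$

Replace $Y$ by $Y(I+W)$ and $X$ by $X+\delta$. Then $Z$ becomes $Z(I+\tilde W)$, and $E$ becomes

$$W^{\mathrm T}W+W^{\mathrm T}E+EW+W^{\mathrm T}EW.$$

The new $U$ is the same expression in $\tilde W$ and $U'$. If $w\le1$, the new errors satisfy

$$|E|_{\mu-a}+|U|_{\mu-a}\le2w^2+12w\beta\le3w^2.$$

**4) Convergence.** At step $i=0,1,\dots$, use $a_i=2^{-i-1}/s$ and $\mu_{i+1}=\mu_i-a_i$. Then

$$w_0=64\cdot10^{-6}s^{-2},\qquad w_{i+1}\le768\cdot4^is^2w_i^2.$$

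By induction, $w_i\le4^{-i}w_0$, and $\sum_iw_i<10^{-4}$. Thus $|Z-I|_{\mu_i}\le\frac15$ holds at every step, and $\|X-I\|<10^{-4}$. The iterates converge to a pair $(Y,X)$ with $X$ s.p.d. and $E=U=0$.

The matrix $G=\Lambda\Delta X^{-1}\Delta$ is block diagonal and s.p.d. The equations $E=U=0$ read $Y^{\mathrm T}AY=I$ and $Y^{\mathrm T}G^{-1}Y=\Lambda^{-1}$, so $GA=Y\Lambda Y^{-1}$. Hence $q(GA)\le p$ and $\kappa(GA)\le2\eta^{-2L}$. Both $L$ and $\log(1/\eta)$ are $\mathcal O(\log(2/\alpha))$, which proves the lemma. ∎
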